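\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist{nosep}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Vol}{\operatorname{Vol}}

\title{Sharp Asymptotics of Third-Order Langevin Simulated Annealing:\\
Relative Errors and the Exact Lag Behind the Gibbs Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

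\begin{document}
\maketitle

\begin{abstract}
Wang and Zhu proved that third-order Langevin dynamics, cooled at temperature
$\eps_t\sim E/\log t$, misses the global minimum of a non-convex objective by more than
$\delta$ with probability at most $t^{-\min\{\delta/E,(1-D/E)/2\}+o(1)}$, where $D<E$ is the
log-Sobolev barrier. We replace this bound by an asymptotic formula, under weaker
assumptions. Uniformly over events of at least polynomially small Gibbs probability, the law
of the process equals the instantaneous Gibbs law up to a \emph{relative} error
$t^{-(1-D_0/E)+o(1)}$, where $D_0\le D$ is the critical depth. In total variation the error is
$t^{-(1-D_1/E)+o(1)}$, for an explicit smaller constant $D_1$. When the global minimizer is
unique and the relevant constant is positive, these exponents are exact, and $D_1$ gives the
second term in the expansion of the failure probability for small $\delta$. For the
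exact-force and midpoint three-stage schemes with step $\eta$, discretization adds a relative
error of order at most $\eta^2(\log t)^{3d+4}$, with no factor depending exponentially on a
barrier. Polylogarithmically decreasing steps therefore preserve even the prefactor of the
failure probability, and give the iteration exponent $\delta/E$. No condition is imposed on the
critical points of the objective.
\end{abstract}

\section{Introduction}
We are interested in the global optimization problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^d}U(x),
\end{equation}
for a non-convex objective $U$, normalized so that its minimum is zero. A randomized method
with output $X_t$ is judged by its failure probability $\PP(U(X_t)>\delta)$ at a tolerance
$\delta>0$. This paper determines the large-time behavior of that probability for third-order
Langevin annealing and for two of its discretizations.

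\paragraph{Simulated annealing.}
Annealing \cite{KGV} runs a Markov dynamics whose equilibrium at temperature $\eps$ is
$\mu_\eps\propto e^{-U/\eps}$, and lowers the temperature slowly. For the overdamped Langevin
diffusion, the schedule $\eps_t\sim E/\log t$ succeeds once $E$ exceeds a critical depth
\cite{GH,CHS,HKS,Miclo}. In that elliptic setting, the density of the process was estimated in
\cite{HKS,Concordet}, and M\'arquez \cite{Marquez} proved a large deviation principle for
$U(X_t)$. On finite state spaces, Chiang and Chow \cite{CC} found the asymptotics of the
probability of each state. Tail bounds in continuous and discrete time appear in
\cite{TZ,TWZ}. Recent work compares annealing with restarted methods \cite{KM} and studies the
selection of minimizers in singular landscapes \cite{WZsing}.

\paragraph{Kinetic and third-order dynamics.}
Annealing with degenerate noise was analyzed by hypocoercive methods in \cite{Mon,JM,HTW} for
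kinetic Langevin dynamics and in \cite{CKP} for a generalized Langevin equation. The work
closest to ours is that of Wang and Zhu \cite{WZ}. They cool the third-order dynamics of Mou et
al.\ \cite{Mou},
\begin{equation}\label{eq:model}
\begin{aligned}
 \dd X_t&=V_t\,\dd t,\\
 \dd V_t&=(-\nabla U(X_t)+\lambda Z_t)\,\dd t,\\
 \dd Z_t&=(-\lambda V_t-\gamma Z_t)\,\dd t+\sqrt{2\gamma\eps_t}\,\dd B_t,
\end{aligned}
\end{equation}
where $\lambda,\gamma>0$ and $B$ is a $d$-dimensional Brownian motion. Suppose that the
log-Sobolev constant of $\mu_\eps$ is at most $e^{(D+o(1))/\eps}$, with $\vartheta:=D/E<1$.
Their main theorem \cite[Theorem~3.4]{WZ} is
\begin{equation}\label{eq:old}
 \PP(U(X_t)>\delta)\le t^{-r_{\rm c}(\delta)+o(1)},\qquad
 r_{\rm c}(\delta):=\min\Big\{\frac\delta E,\frac{1-\vartheta}2\Big\}.
\end{equation}
They also show that two three-stage schemes keep this exponent if the step at physical time $t$
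is of order $t^{-a}$ with $a\ge(1+\vartheta)/4$ \cite[Theorem~4.1]{WZ}.

\paragraph{Additive and relative errors.}
The bound \eqref{eq:old}, like those of \cite{TZ,HTW}, is the sum of the Gibbs tail and an
additive error $t^{-(1-\vartheta)/2+o(1)}$ produced by Pinsker's inequality. This error hides the
Gibbs tail as soon as $E<D+2\delta$. In particular, the guarantee degenerates as $E\downarrow D$,
which is where the Gibbs tail is smallest. In discrete time, local errors are summed over a
relaxation time of order $t^\vartheta$, and this forces polynomially small steps. We estimate
relative errors instead, and show that neither loss is present in the dynamics.

\paragraph{Contribution.}
Fix a global minimizer $x_\star$, and define
\begin{equation}\label{eq:depths}
 U^\sharp(x):=\inf_{\text{paths }x\to x_\star}\ \max_{\text{path}}U,\qquad
 D_\sigma:=\sup_{x\in\R^d}\big\{U^\sharp(x)-(1+\sigma)U(x)\big\},\quad 0\le\sigma\le1 .
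\end{equation}
The number $D_0$ is the classical critical depth, and $0\le D_1\le D_0\le D$. We prove the
following for $E>D_0$.
\begin{enumerate}[label=(\roman*)]
\item For every $\delta>0$,
\[
 \PP(U(X_t)>\delta)=\mu_{\eps_t}(U>\delta)\Big(1+O\big(t^{-(1-D_0/E)+o(1)}\big)\Big).
\]
The same holds uniformly for all events of the full state whose Gibbs probability is at least a
fixed negative power of $t$. The total variation distance to the Gibbs law is at most
$t^{-(1-D_1/E)+o(1)}$. See Theorem~\ref{thm:main}(i).

\item Suppose that the minimizer is unique and, for instance, $\eps_t=E/\log(t+t_0)$. Then each
of these two exponents is exact whenever its constant $D_0$ or $D_1$ is positive. If $D_1>0$ and
$\delta$ is small, we obtain the two-term expansion
\[
 \PP(U(X_t)>\delta)=\mu_{\eps_t}(U>\delta)+t^{-(1-D_1/E)+o(1)} .
\]
See Theorem~\ref{thm:main}(ii).

\item For both schemes of \cite{WZ} and almost every $\delta$, including all regular values of
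$U$, discretization adds a relative error $O(\eta^2(\log t)^{3d+4})$
(Theorem~\ref{thm:discrete}). With polylogarithmically decreasing steps, the failure probability
after $k$ iterations is $k^{-\delta/E+o(1)}$ for every $\delta$ (Corollary~\ref{cor:iter}).
\end{enumerate}
Table~\ref{tab:compare} compares the discrete guarantees.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Method and source & Step at time $t$ & Iteration exponent & Type of result\\
\midrule
Overdamped \cite{TWZ} & $O(t^{-1})$ & $r_{\rm c}(\delta)/2$ & upper bound\\
Kinetic \cite{HTW} & $O(t^{-1/2})$ & $2r_{\rm c}(\delta)/3$ & upper bound\\
Third order \cite{WZ} & $t^{-(1+\vartheta)/4}$ & $4r_{\rm c}(\delta)/(5+\vartheta)$ & upper bound\\
Third order (Theorem~\ref{thm:discrete}) & $o\big((\log t)^{-(3d+4)/2}\big)$ & $\delta/E$
 & asymptotic equality\\
\bottomrule
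\end{tabular}
\caption{Sufficient step sizes, and the best resulting exponent of the failure probability in
the number of iterations.}
\label{tab:compare}
\end{table}

\paragraph{Techniques and their sources.}
The proofs rest on two estimates. The first is a Nash-type inequality for a convex functional
of nearly linear growth (Lemma~\ref{lem:relax}); it produces the constants $D_\sigma$. The second
says that the Gibbs-weighted gradient of the frozen semigroup decays like $1/t$, with a constant
polynomial in $1/\eps$, whatever the barriers are (Lemma~\ref{lem:flux}). Local errors then
accumulate only logarithmically.

Several ingredients are borrowed. From \cite{WZ} we take the Lyapunov function, the local error
computation for the schemes, and the idea of restarting on a recent time window. Smoothing by a
controlled coupling and a change of measure follows \cite{GW,WZhang,WZ}. The passage from a
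quadratic dissipation inequality to decay is Nash's \cite{Nash}. The truncation in
Lemma~\ref{lem:flux} is modeled on the theory of elliptic equations with $L^1$ data \cite{BG}.
For finite homogeneous chains, it is classical that small relative perturbations have a small
relative effect on the stationary law, regardless of the mixing time \cite{OC};
Proposition~\ref{prop:stability} is a statement of this kind for time-dependent perturbations of
a diffusion.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} states the assumptions. Sections~\ref{sec:continuous}
and~\ref{sec:discrete} treat continuous and discrete time. Section~\ref{sec:example} evaluates
the exponents for a double well, and Section~\ref{sec:conclusion} concludes.

\section{Model Setup and Assumptions}\label{sec:model}

Let $n:=3d$, $S_t:=(X_t,V_t,Z_t)$, $y=(x,v,z)\in\R^n$ and $y_\star:=(x_\star,0,0)$. Put
\[
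 H(y):=U(x)+\tfrac12|v|^2+\tfrac12|z|^2,\qquad
 \pi_\eps(\dd y):=p_\eps(y)\,\dd y:=\mathcal Z_\eps^{-1}e^{-H(y)/\eps}\dd y .
\]
The position marginal of $\pi_\eps$ is $\mu_\eps=Z_\eps^{-1}e^{-U/\eps}\dd x$. The drift of
\eqref{eq:model} is
\[
 \mathfrak b=-\mathsf A\nabla H,\qquad
 \mathsf A:=\begin{pmatrix}0&-1&0\\1&0&-\lambda\\0&\lambda&\gamma\end{pmatrix}\otimes I_d,
 \qquad \operatorname{div}\mathfrak b=-\gamma d .
\]
At a constant temperature $\eps$, the law $\pi_\eps$ is invariant. The adjoint semigroup in
$L^2(\pi_\eps)$ is obtained by reversing the sign of $v$, and its generator is
\begin{equation}\label{eq:adjoint}
 \mathcal L_\eps^\dagger\psi=\eps\,p_\eps^{-1}\operatorname{div}(p_\eps\mathsf A\nabla\psi).
\end{equation}

\begin{assumption}[Potential and cooling]\label{ass:potential}
We have $U\in C^2(\R^d)$, $\min U=0$, $\|\nabla^2U\|_{\rm op}\le K$, and
$x\cdot\nabla U(x)\ge r_0|x|^2-m_0$ with $r_0>0$. The schedule $\eps_t$ is positive, $C^1$ and
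non-increasing. With $\beta_t:=1/\eps_t$, it satisfies $\eps_t\log t\to E\in(0,\infty)$ and
$\beta_t'=O(1/t)$.
\end{assumption}

\begin{assumption}[Initial law]\label{ass:initial}
The initial state is independent of $B$, and $\E|S_0|<\infty$.
\end{assumption}

\begin{assumption}[Barrier]\label{ass:barrier}
The cooling constant satisfies $E>D_0$.
\end{assumption}

\begin{assumption}[Additional discrete regularity]\label{ass:discrete}
For the numerical schemes only, $\nabla^2U$ is globally Lipschitz.
\end{assumption}

We write $B(y,\rho)$ for Euclidean balls and $B_r:=B(0,r)$. The letters $c,C$ denote positive
constants that may change from line to line. Assumption~\ref{ass:potential} gives
$c|y|^2-C\le H(y)\le C|y-y_\star|^2$. Hence, for $0<\rho\le\eps\le1$ and $\ell\ge0$,
\begin{equation}\label{eq:gibbs}
\begin{gathered}
 c\eps^{n/2}\le\mathcal Z_\eps\le C,\qquad
 \pi_\eps\big((1+H)\one_{\{H\ge\ell\}}\big)\le C_\ell\,\eps^{-n/2}e^{-\ell/\eps},\\
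 \pi_\eps(B(y,\rho))\ge c\rho^np_\eps(y)\quad\text{for all }y\in\R^n .
\end{gathered}
\end{equation}
For the last bound, note that $H\le H(y)+C\rho^2$ on the half of the ball where
$\nabla H(y)\cdot(y'-y)\le0$. In particular $\pi_\eps(H)\to0$ as $\eps\to0$.

The next lemma collects what we need about the landscape. Let
$\Vol(\delta):=\operatorname{Leb}\{U\le\delta\}$. This monotone function is differentiable at
almost every $\delta$, and at every regular value of $U$ by the coarea formula.

\begin{lemma}[Landscape]\label{lem:landscape}
Let Assumption~\ref{ass:potential} hold.
\begin{enumerate}[label=(\alph*)]
\item The supremum defining $D_\sigma$ is attained and nonnegative.
\item For $r,\zeta>0$ there is $C$ such that every $y\in B_r$ is joined to $y_\star$ by a path of
length at most $C$ on which $H\le D_\sigma+(1+\sigma)H(y)+\zeta$ for all $\sigma\in[0,1]$.
\item If the log-Sobolev constant of $\mu_\eps$ is at most $e^{(D+o(1))/\eps}$ with $D\ge0$, then
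$D_0\le D$.
\item For $\delta>0$ we have $\mu_\eps(U>\delta)=e^{-(\delta+o(1))/\eps}$. If $\Vol$ is
differentiable at $\delta$, then $\Vol'(\delta)>0$ and
\begin{equation}\label{eq:laplace}
 \mu_\eps(U>\delta)\sim Z_\eps^{-1}\Vol'(\delta)\,\eps\,e^{-\delta/\eps}\qquad(\eps\to0).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Appending a segment to a path gives $U^\sharp(x')\le U^\sharp(x)+\operatorname{osc}_{[x,x']}U$,
so $U^\sharp$ is continuous. Outside a large ball $U$ increases along rays, so $U^\sharp=U$ far
from the origin. The function in \eqref{eq:depths} is thus nonpositive far out, and it vanishes at
$x_\star$.

(b) Cover $\{|x|\le r\}$ by finitely many balls on which $U$ oscillates by at most $\zeta/2$. Join
each center to $x_\star$ by a polygon that is optimal in \eqref{eq:depths} up to $\zeta/2$. From
$y$, shrink $(v,z)$ linearly to zero, move to a center, and follow its polygon. On this path
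$H\le\max\{H(y),U^\sharp(x)\}+\zeta$, which gives the claim.

(c) Suppose $D_0>0$. Let $x_0$ attain $D_0$, put $\ell=U^\sharp(x_0)$, and let $O$ be the component
of $\{U<\ell\}$ containing $x_0$. The point $x_\star$ lies in another component. For small $\zeta$,
take $g=\chi(U)\one_O$, where $\chi$ is smooth, equal to $1$ below $\ell-2\zeta$ and to $0$ above
$\ell-\zeta$. Then
\[
 \operatorname{Var}_{\mu_\eps}g\ge\mu_\eps(g=1)\mu_\eps(g=0)\ge e^{-(U(x_0)+o(1))/\eps},\qquad
 \mu_\eps(|\nabla g|^2)\le e^{-(\ell-2\zeta-o(1))/\eps}.
\]
The log-Sobolev inequality implies the Poincar\'e inequality, so $D\ge D_0-2\zeta$.

(d) The first assertion follows from \eqref{eq:gibbs}, since $\{\delta<U<\delta+\zeta\}$ is open
and nonempty. For $h\le1$, every ray from $x_\star$ spends a length at least $ch$ in
$\{\delta<U\le\delta+h\}$, at a distance from $x_\star$ that is bounded below. Thus
$\Vol(\delta+h)-\Vol(\delta)\ge ch$. Finally,
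\[
 Z_\eps\,\mu_\eps(U>\delta)=e^{-\delta/\eps}\int_0^\infty e^{-u}
 \big(\Vol(\delta+\eps u)-\Vol(\delta)\big)\dd u .
\]
As $\Vol$ grows polynomially, dominated convergence gives \eqref{eq:laplace}.
\end{proof}

\begin{remark}[Comparison with the assumptions of Wang and Zhu]
The cooling condition $|\eps_t'|(1+\eps_t^{-3})=O(t^{-1}\log t)$ of \cite{WZ} gives
$\beta_t'=O(1/t)$. By Lemma~\ref{lem:landscape}(c), their log-Sobolev assumption implies
Assumption~\ref{ass:barrier}. Our results therefore apply whenever theirs do. We do not need
fourth derivatives of $U$, or a density for the initial law.
\end{remark}

\paragraph{Conventions for the proofs.}
The terminal time $T$ tends to infinity, and all statements are meant for large $T$. We fix
exponents $D_0/E<b_0<b<1$ and set
\[
 \eps:=\eps_T,\qquad\pi:=\pi_\eps,\qquad p:=p_\eps,\qquad s:=T-T^b,\qquad I:=[s,T].
\]
Then $e^{1/\eps}=T^{1/E+o(1)}$, the quantity $T^\eps$ is bounded, and $\eps\le\eps_t\le2\eps$ on
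$[T/2,T]$. For a time $t\in I$ we abbreviate $\pi_{\eps_t}$ to $\pi_t$. The transition operators of
\eqref{eq:model} are $Q_{u,t}$, and $P_t$ is the semigroup at the constant temperature $\eps$. We
write $A\lesssim A'$ if $A\le T^{o(1)}A'$. Constants and $o(1)$ terms may depend on fixed
parameters such as radii $r$ and exponents $N$. They are uniform over test functions and over times
in $I$.

\section{Continuous-Time Annealing}\label{sec:continuous}

\subsection{Smoothing and relaxation}

We begin with a confinement estimate that also covers the numerical schemes. Let $\varphi_t$ be the
flow of the ordinary differential equation $\dot y=\mathfrak b(y)$.

\begin{lemma}[Confinement]\label{lem:confine}
There is $c_*>0$ with the following property. Let $0\le t_0<\dots<t_J\le T$ have gaps in $[1,2]$,
and let random vectors $Y_j$ and variables $\xi_j\ge0$ satisfy
\[
 |Y_{j+1}-\varphi_{t_{j+1}-t_j}(Y_j)|\le c_*(1+|Y_j|)+\xi_j,\qquad
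 \PP(\xi_j>u)\le Ce^{-cu^2/\eps_{t_j}}\quad(u>0).
\]
Suppose either that $|Y_0|\le C$, or that $t_0\le T/2$ and $\E|Y_0|\le C$. Then for every $N$ there
is $r$ such that
$\PP(|Y_j|>r\text{ for some }j\text{ with }t_j\in I)\le T^{-N}$.
\end{lemma}

\begin{proof}
We use the Lyapunov function of \cite{WZ},
\[
 \mathcal V:=C+H+a\Big(x\cdot v+\frac2\lambda v\cdot z+\frac\lambda\gamma x\cdot z
 +\frac{\lambda^2}{2\gamma}|x|^2\Big).
\]
A direct computation gives
\[
 \mathfrak b\cdot\nabla\mathcal V=-a\,x\cdot\nabla U-a|v|^2-(\gamma-2a)|z|^2
 +a\Big(\frac\lambda\gamma-\frac{2\gamma}\lambda\Big)v\cdot z-\frac{2a}\lambda\nabla U\cdot z .
\]
For small $a>0$ and large $C$, Young's inequality yields $\mathcal V\asymp1+|y|^2$ and
$\mathfrak b\cdot\nabla\mathcal V\le-c\mathcal V+C$. So $W:=\sqrt{\mathcal V}$ is Lipschitz, and
$W\circ\varphi_t\le e^{-c/2}W+C$ for $t\ge1$. If $c_*$ is small, there is $\theta<1$ with
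$W(Y_{j+1})\le\theta W(Y_j)+C(1+\xi_j)$. Therefore
\[
 |Y_j|\le C\Big(1+\theta^j|Y_0|+\sum_{i<j}\theta^{j-i}\xi_i\Big).
\]
Let $t_j\in I$. The terms with $t_i\le T/2$, together with $\theta^j|Y_0|$ in the second case, have
mean at most $C\theta^{T/5}$, and Markov's inequality controls them. The other $\xi_i$ are all below
a large constant, except with probability $T^{-N-1}$. A union bound over $j$ concludes.
\end{proof}

By Gr\"onwall's inequality, the lemma applies to \eqref{eq:model}, with $\xi_j$ a multiple of the
largest increment of the noise on $[t_j,t_{j+1}]$.

The next lemma compares transitions from nearby points. It is important that the control in its
proof is bounded deterministically.

\begin{lemma}[Multiplicative smoothing]\label{lem:smooth}
Let $Q=P_1$, or $Q=Q_{u,u+1}$ with $[u,u+1]\subset I$. Let $S^y$ be the endpoint of the
corresponding process started at $y$. For $|y'-y|\le\eps$ there is a random variable $R>0$ such
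that, for all bounded measurable $f$,
\begin{equation}\label{eq:R}
 Qf(y')=\E[Rf(S^y)],\qquad \|R-1\|_{L^{2/\eps}}\le C|y'-y|/\eps .
\end{equation}
Moreover, for each $N$ there is $\rho=c_N\eps\le\eps$ with the following property. Let $f$ take
values in an interval of length one, put $\Theta:=Q|f-Qf(y)|(y)$, and let $|y'-y|\le\rho$. Then
\begin{align}
 |Qf(y')-Qf(y)|&\le\frac{|y'-y|}{4\rho}\,(\Theta+T^{-N}),\label{eq:H1}\\
 Q|f-Qf(y)|(y')-|Qf(y')-Qf(y)|&\ge\tfrac12(\Theta-T^{-N}),\label{eq:H2}\\
 Qf(y)&\le2Qf(y')+T^{-N}\qquad\text{if }0\le f\le1.\label{eq:H3}
\end{align}
\end{lemma}

\begin{proof}
Shift time to $[0,1]$, and let $S$ start at $y$. We construct $S'=S+(e_1,e_2,e_3/\lambda)$,
starting at $y'$, where
\[
 \dot e_1=e_2,\qquad \dot e_2=e_3-\nabla U(X+e_1)+\nabla U(X),
\]
and $\dot e_3$ is a control. Then $S'$ solves \eqref{eq:model} with the extra drift
$(\dot e_3+\lambda^2e_2+\gamma e_3)/\lambda$ in the last equation.

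Put $\|e\|_h:=h^{-3}|e_1|+h^{-2}|e_2|+h^{-1}|e_3|$. Consider an interval of length $h$, with
$Kh^2\le1$, at whose start $e=e^0$. Let $q$ be the quintic polynomial for which $(q,\dot q,\ddot q)$
equals $e^0$ at the start and zero at the end. By scaling, $|q^{(i)}|\le Ch^{3-i}\|e^0\|_h$ for
$0\le i\le3$. Choose $e_3=\ddot q$. The difference $\varrho=e_1-q$ has zero initial value and zero
initial derivative, and $|\ddot\varrho|\le K|q+\varrho|$. Hence $|\varrho|\le Kh^2\sup|q|$ and
$|\dot\varrho|\le2Kh\sup|q|$. It follows that $\|e\|_h+|\dot e_3|\le C\|e^0\|_h$ on the interval,
and that the final value $e^1=(\varrho,\dot\varrho,0)$ satisfies
\[
 \|e^1\|_{h/2}\le Ch^2\|e^0\|_h .
\]
Fix $h_0\le1/2$ with $Kh_0^2\le1$ and $Ch_0^2\le1$. Repeat the construction on consecutive intervals
of lengths $h_0,h_0/2,h_0/4,\dots$. Then $e$ tends to zero at time $2h_0$, and we keep it zero
afterwards. The extra drift is adapted and bounded by $C|y'-y|$.

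Divide this drift by the noise amplitude, and call the result $\theta$. Thus
$|\theta|\le\varsigma:=C|y'-y|/\sqrt\eps$. Girsanov's theorem gives the identity in \eqref{eq:R}
with $R=\exp(-\int_0^1\theta\cdot\dd B-\frac12\int_0^1|\theta|^2\dd t)$. Let $k=2/\eps$, so that
$k\varsigma^2\le C$. From $|R-1|\le|\log R|(1+R)$ and the sub-Gaussian moments of
$\int\theta\cdot\dd B$ we get
\[
 \|R-1\|_{L^k}\le C(\sqrt k\,\varsigma+\varsigma^2)(1+e^{k\varsigma^2})\le C|y'-y|/\eps .
\]

Now let $|g|\le1$. H\"older's inequality and the bound $a^{1-\eps}\le T^{N\eps}(a+T^{-N})$, valid for
$a\ge0$, give
\[
 |Qg(y')-Qg(y)|\le\|R-1\|_{L^{1/\eps}}\,(Q|g|(y))^{1-\eps}
 \le\frac{|y'-y|}{4\rho}\big(Q|g|(y)+T^{-N}\big)
\]
if $c_N$ is small. The choice $g=f-Qf(y)$ proves \eqref{eq:H1}. The choice $g=|f-Qf(y)|$, combined
with \eqref{eq:H1}, proves \eqref{eq:H2}. The choice $g=f$ proves \eqref{eq:H3}.
\end{proof}

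We shall compare the process with the one that starts in equilibrium at the beginning of the window.
Its laws are
\[
 \bar\nu_t:=\pi_sQ_{s,t},\qquad t\in I .
\]
Unlike the Gibbs laws, they are transported exactly by the dynamics.

\begin{lemma}[Cooling identity]\label{lem:cooling}
For $u\le t$ in $I$ and bounded measurable $f$,
\begin{equation}\label{eq:cooling}
 \pi_uQ_{u,t}f-\pi_tf=\int_u^t\beta_\tau'\,\pi_\tau\big((H-\pi_\tau H)\,Q_{\tau,t}f\big)\dd\tau .
\end{equation}
If $0\le f\le1$, then for every $N$,
\begin{equation}\label{eq:compare}
 |\pi_uQ_{u,t}f-\pi_tf|+|\pi_uf-\pi_tf|\le C_N\frac{t-u}T\,(\pi f+T^{-N}).
\end{equation}
In particular, $\bar\nu_tf+T^{-N}$ and $\pi_tf+T^{-N}$ both equal $(1+o(1))(\pi f+T^{-N})$.
\end{lemma}

\begin{proof}
Take a partition $(u_i)$ of $[u,t]$, and let $Q'$ be the transition operators when the temperature is
frozen at $\eps_{u_i}$ on $[u_i,u_{i+1})$. Invariance gives
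\[
 \pi_uQ'_{u,t}f-\pi_tf=\sum_i(\pi_{u_i}-\pi_{u_{i+1}})Q'_{u_{i+1},t}f .
\]
Insert $\partial_\tau p_{\eps_\tau}=-\beta'_\tau(H-\pi_\tau H)p_{\eps_\tau}$ and refine the partition.
For bounded Lipschitz $f$, synchronous coupling justifies the limit, which is \eqref{eq:cooling}. Both
sides are integrals of $f$ against finite signed measures, so the identity holds for all bounded
measurable $f$.

Let $0\le f\le1$, and let $g(\tau)$ be $\pi_\tau Q_{\tau,t}f$ or $\pi_\tau f$. Split the integral at a
large level of $H$ and use \eqref{eq:gibbs}. This gives $|g'|\le C_NT^{-1}(g+T^{-N})$, and
Gr\"onwall's inequality gives \eqref{eq:compare}.
\end{proof}

For $\rho=c\eps$, \eqref{eq:gibbs} and \eqref{eq:compare} with a large $N$ show that
\begin{equation}\label{eq:ball}
 \bar\nu_t(B(y,\rho))\gtrsim e^{-H(y)/\eps}\qquad\text{uniformly for $y$ in a bounded set.}
\end{equation}
The next lemma is the main estimate of this section.

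\begin{lemma}[Relaxation]\label{lem:relax}
Fix $\sigma\in[0,1]$ and $N,r>0$. Let $t\in I$ and $0\le f\le1$. Put $m:=\pi f+T^{-N}$, and
$F_u:=Q_{u,t}f-\bar\nu_tf$ for $u\in[s,t]$. Then
\begin{gather}
 \bar\nu_u|F_u|\lesssim\frac{T^{D_\sigma/E}\,m^{1-\sigma}}{1+t-u},\label{eq:relax}\\
 \sup_{B_r}|F_u|\le T^{-N}\qquad\text{if }t-u\ge T^{b_0}.\label{eq:mix}
\end{gather}
The same holds if the temperature is frozen at $\eps$ on $I$.
\end{lemma}

\begin{proof}
Let $\varpi:=T^{-N-1}$ and $L:=\log(1+1/\varpi)\lesssim1$. Define the even convex function $\Psi$ by
$\Psi(0)=\Psi'(0)=0$ and $\Psi''(a)=1/(|a|+\varpi)$. For $|a|\le1$,
\begin{equation}\label{eq:Psi}
 |a|-2\varpi\le\Psi(a)\le L|a| .
\end{equation}
For integers $0\le j\le t-s$ put $\Phi_j:=\bar\nu_{t-j}\Psi(F_{t-j})$. By Jensen's inequality, $\Phi_j$
is non-increasing in $j$, and $\bar\nu_u|F_u|$ is non-increasing in $t-u$. We claim that, whenever
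$\Phi_{j+1}\ge L\varpi$,
\begin{equation}\label{eq:nash}
 \Phi_j-\Phi_{j+1}\gtrsim\max\Big\{T^{-D_0/E}\,\Phi_{j+1},\
 \frac{\Phi_{j+1}^2}{T^{D_\sigma/E}m^{1-\sigma}}\Big\}.
\end{equation}
Write $u=t-j-1$, $\bar\nu=\bar\nu_u$, $Q=Q_{u,u+1}$, $G=F_{u+1}$ and $F=F_u=QG$. We use
Lemma~\ref{lem:smooth} with the error term $\varpi^2$ in place of $T^{-N}$.

\smallskip\noindent\emph{Step 1: a point where $F$ is far from $F(y_\star)$.}
Let $a:=\bar\nu|F-F(y_\star)|$. Since $\bar\nu F=0$, we have $|F(y_\star)|\le a$. Hence
$2a\ge\bar\nu|F|\ge\Phi_{j+1}/L\ge\varpi$. Choose a fixed radius $r'$ with $\pi(B_{r'}^c)\le\varpi^2$.
Lemma~\ref{lem:cooling} gives $\int_{B_{r'}}|F-F(y_\star)|\,\dd\pi\ge a/3$. As
$p\lesssim e^{-H/\eps}$, there is $y\in B_{r'}$ with
\begin{equation}\label{eq:Dlow}
 \Delta:=|F(y)-F(y_\star)|\gtrsim a\,e^{H(y)/\eps}.
\end{equation}
Next, apply \eqref{eq:H3} to $Q_{u+1,t}f$ and integrate against $\bar\nu$ over $B(y,\rho)$. With
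\eqref{eq:ball}, this gives $Q_{u,t}f(y)\lesssim me^{H(y)/\eps}$, and likewise at $y_\star$. Since also
$\Delta\le1$,
\begin{equation}\label{eq:Dup}
 \Delta\lesssim\big(me^{H(y)/\eps}\big)^{1-\sigma}.
\end{equation}

\smallskip\noindent\emph{Step 2: dissipation along a path.}
Fix $\zeta>0$. Follow the path of Lemma~\ref{lem:landscape}(b) from $y_\star$ towards $y$, and stop
when the continuous function $|F-F(y_\star)|$ first equals $\Delta$. Cut the stopped path into at most
$C/\eps$ pieces of length at most $\rho$. Across one piece, $F$ changes by at least $c\eps\Delta$. Let
$y_0$ be an endpoint of that piece, and put $\Theta:=Q|G-F(y_0)|(y_0)$. Since $\Delta\gtrsim\varpi$,
\eqref{eq:H1} gives $\Theta\gtrsim\Delta$. Also $|F(y_0)|\le a+\Delta\lesssim\Theta$. For every
$y'\in B(y_0,\rho)$, \eqref{eq:H1} and \eqref{eq:H2} now give
\[
 |F(y')|+\varpi\lesssim\Theta,\qquad Q|G-F(y')|(y')\ge\Theta/4 .
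\]
By Taylor's formula, for real $g$ and $g_0$,
\[
 \Psi(g)-\Psi(g_0)-\Psi'(g_0)(g-g_0)\ge\frac{|g-g_0|^2}{2(|g_0|+\varpi+|g-g_0|)} .
\]
The right side is convex and increasing in $|g-g_0|$. Take $g_0=F(y')$ and $g=G$, and integrate against
$Q(y',\cdot)$. Jensen's inequality yields $Q\Psi(G)(y')-\Psi(F(y'))\gtrsim\Theta\gtrsim\Delta$. The
function $Q\Psi(G)-\Psi(F)$ is nonnegative everywhere, so \eqref{eq:ball} gives
\begin{equation}\label{eq:diss}
 \Phi_j-\Phi_{j+1}=\bar\nu\big(Q\Psi(G)-\Psi(F)\big)\gtrsim\Delta\,e^{-H(y_0)/\eps}.
\end{equation}
We have $H(y_0)\le D_0+H(y)+\zeta$. By \eqref{eq:Dlow}, the right side of \eqref{eq:diss} is
$\gtrsim a\,e^{-(D_0+\zeta)/\eps}$. We also have $H(y_0)\le D_\sigma+(1+\sigma)H(y)+\zeta$, while
\eqref{eq:Dlow} and \eqref{eq:Dup} give
\[
 \Delta=\Delta^2/\Delta\gtrsim a^2m^{\sigma-1}e^{(1+\sigma)H(y)/\eps}.
\]
So the right side of \eqref{eq:diss} is also $\gtrsim a^2m^{\sigma-1}e^{-(D_\sigma+\zeta)/\eps}$. Since
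$a\gtrsim\Phi_{j+1}$ and $\zeta$ is arbitrary, \eqref{eq:nash} follows.

\smallskip\noindent\emph{Step 3: integration.}
Note that $\Phi_0\lesssim m$. By \eqref{eq:nash}, there is
$\Lambda=T^{D_\sigma/E+o(1)}m^{1-\sigma}\ge\Phi_0$ such that
$\Phi_j\ge\Phi_{j+1}+\Phi_{j+1}^2/\Lambda$ as long as $\Phi_{j+1}\ge L\varpi$. For these $j$,
\[
 \frac1{\Phi_{j+1}}-\frac1{\Phi_j}\ge\frac1{\Lambda+\Phi_{j+1}}\ge\frac1{2\Lambda}.
\]
Thus $\Phi_j\le\max\{2\Lambda/(1+j),L\varpi\}$ for all $j$. As $\varpi\le m/T$, this and
\eqref{eq:Psi} prove \eqref{eq:relax}.

Because $b_0>D_0/E$, the first bound in \eqref{eq:nash} gives $\Phi_j\le L\varpi$ for
$j\ge T^{b_0}-2$. If $t-u\ge T^{b_0}$, then $\bar\nu_{u+1}|F_{u+1}|\lesssim\varpi$. By \eqref{eq:H3}
and \eqref{eq:ball},
\[
 |F_u(y)|\le Q_{u,u+1}|F_{u+1}|(y)\lesssim e^{H(y)/\eps}\varpi\qquad(y\in B_r).
\]
Using this bound with a larger $N$ proves \eqref{eq:mix}. At a frozen temperature the proof is the same,
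with $\bar\nu_u=\pi$.
\end{proof}

\subsection{Annealing estimate}

For $\sigma\in[0,1]$ and $N>0$, we measure the lag of the process behind the Gibbs law by
\[
 \mathsf d_{\sigma,N}(t):=\sup_{A\subset\R^n\text{ Borel}}
 \frac{|\PP(S_t\in A)-\pi_{\eps_t}(A)|}{(\pi_{\eps_t}(A)+t^{-N})^{1-\sigma}} .
\]
For $\sigma=1$ this is the total variation distance. For $\sigma=0$ it controls the relative error on
every event of Gibbs probability at least $t^{-N}$. Let $x_\sigma$ be any point attaining $D_\sigma$ in
\eqref{eq:depths}.

\begin{theorem}[Continuous-time annealing]\label{thm:main}
Let Assumptions~\ref{ass:potential}--\ref{ass:barrier} hold.
\begin{enumerate}[label=(\roman*)]
\item For all $\sigma\in[0,1]$ and $N>0$, as $t\to\infty$,
\begin{equation}\label{eq:main}
 \mathsf d_{\sigma,N}(t)\le t^{-(1-D_\sigma/E)+o(1)} .
\end{equation}
In particular, for every $\delta>0$,
\begin{equation}\label{eq:ratio}
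 \Big|\frac{\PP(U(X_t)>\delta)}{\mu_{\eps_t}(U>\delta)}-1\Big|\le t^{-(1-D_0/E)+o(1)} .
\end{equation}
\item Suppose also that the global minimizer is unique and that $\liminf_{t\to\infty}t\beta'_t>0$. If
$D_\sigma>0$ and $N\ge U(x_\sigma)/E$, then \eqref{eq:main} is an equality. If $D_1>0$ and
$0<\delta<U(x_1)$, then
\begin{equation}\label{eq:twoterm}
 \PP(U(X_t)>\delta)=\mu_{\eps_t}(U>\delta)+t^{-(1-D_1/E)+o(1)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation of the rates]\label{rem:prefactor}
By \eqref{eq:ratio}, the failure probability is $t^{-\delta/E+o(1)}$ for every $\delta$, so the second
entry of the minimum in \eqref{eq:old} disappears. The prefactor is identified as well. Let
$\eps_t=E/\log(t+t_0)$, suppose that the global minimizers $x^{(1)},\dots,x^{(q)}$ are nondegenerate,
and let $\Vol$ be differentiable at $\delta$. Then \eqref{eq:laplace} and Laplace's formula for $Z_\eps$
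give
\begin{equation}\label{eq:prefactor}
 \PP(U(X_t)>\delta)\sim
 \frac{\Vol'(\delta)}{(2\pi)^{d/2}\sum_i\det\nabla^2U(x^{(i)})^{-1/2}}
 \Big(\frac E{\log t}\Big)^{1-d/2}t^{-\delta/E}.
\end{equation}
This expression does not involve $\lambda$ or $\gamma$.

The constants $D_\sigma$ have a simple meaning. A well with bottom $\ell_-$ and exit level $\ell_+$ has
Gibbs mass about $t^{-\ell_-/E}$, and this mass decreases at a relative rate of order $1/t$. The process
responds with a delay of about $t^{(\ell_+-\ell_-)/E}$. The well is therefore overpopulated by a fraction
$t^{-1+(\ell_+-\ell_-)/E}$ of its mass, that is, by $t^{-1+(\ell_+-2\ell_-)/E}$ in absolute terms.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Put $e_t:=\bar\nu_t-\pi_t$. Let $0\le f\le1$, and let $F_u$ and $m$ be as in Lemma~\ref{lem:relax}. Since
$H-\pi_uH$ is centered under $\pi_u$, \eqref{eq:cooling} gives
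\[
 e_tf=\int_s^t\beta'_u\,\pi_u\big((H-\pi_uH)F_u\big)\dd u .
\]
By \eqref{eq:gibbs} and Lemma~\ref{lem:cooling}, the integrand is at most
$CT^{-1}(\bar\nu_u|F_u|+T^{-N-1})$ in absolute value. Integrating \eqref{eq:relax} costs only a
logarithm, so
\begin{equation}\label{eq:window}
 |e_tf|\lesssim T^{-1+D_\sigma/E}(\pi f+T^{-N})^{1-\sigma}\qquad(t\in I).
\end{equation}
For $t=T$ we have $\E f(S_T)-\bar\nu_Tf=\E F_s(S_s)$. Lemma~\ref{lem:confine} and \eqref{eq:mix} show
that
\begin{equation}\label{eq:forget}
 |\E f(S_T)-\bar\nu_Tf|\le T^{-M}\qquad\text{for every fixed }M.
\end{equation}
These two estimates prove \eqref{eq:main}. For \eqref{eq:ratio}, take $\sigma=0$ and $N>\delta/E$, and use
Lemma~\ref{lem:landscape}(d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Cooling creates excess mass wherever $H>\pi_tH$. We follow paths backwards from a well until they come
close to the global minimum, and add up this excess.

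\smallskip\noindent\emph{The well.}
Let $\ell_-:=U(x_\sigma)$ and $\ell_+:=U^\sharp(x_\sigma)$. Since $D_\sigma>0$, we have
$x_\sigma\ne x_\star$, and so $\ell_->0$. Moreover,
\[
 \ell_+-\ell_-=D_\sigma+\sigma\ell_->D_1 .
\]
This is clear if $\sigma>0$ or $D_1=0$. In the remaining case, $D_0\ge D_1+U(x_1)>D_1$. Fix $\zeta>0$
with $5\zeta<\min\{\ell_-,\ell_+-\ell_--D_1\}$.

Let $O$ be the component of $\{U<\ell_+\}$ that contains $x_\sigma$. On $O$ we have $U^\sharp\ge\ell_+$,
and hence $U\ge\ell_-$ by the maximality of $x_\sigma$. The open set
\[
 A:=\{y:x\in O,\ H(y)<\ell_+-2\zeta\}
\]
thus satisfies $\pi(A)=T^{-\ell_-/E+o(1)}$ and $\partial A\subset\{H=\ell_+-2\zeta\}$. Let
$\mathcal G:=\{H\le\zeta\}$, and let $A'$ be a Borel set with $A\subset A'\subset\mathcal G^c$.

\smallskip\noindent\emph{Decomposition.}
Fix $M>2+\ell_+/E$. There is $h_1>0$ with the following property. For a solution started at a time
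$u\in I$ with law $\pi_u$ or $\bar\nu_u$,
\begin{equation}\label{eq:osc}
 \PP\big(H\text{ oscillates by more than $\zeta/2$ on }[u,u+h_1]\cap I\big)\le T^{-M}.
\end{equation}
Indeed, the starting point lies in a fixed ball except with probability $T^{-M}/2$. From there, if $h_1$ is
small, such an oscillation requires a noise increment larger than a fixed constant. This has probability at
most $Ce^{-c/(h_1\eps)}$.

Choose $h\in[h_1/2,h_1]$ so that $J:=T^b/h$ is an integer, and put $t_j:=T-jh$. Set $f_0:=\one_{A'}$ and
\[
 f_{j+1}:=\one_{\mathcal G^c}\,Q_{t_{j+1},t_j}f_j,\qquad
 g_{j+1}:=\one_{\mathcal G}\,Q_{t_{j+1},t_j}f_j,\qquad
 \Gamma_j:=\pi_{t_{j+1}}Q_{t_{j+1},t_j}f_j-\pi_{t_j}f_j .
\]
Then $e_{t_j}f_j=e_{t_{j+1}}(f_{j+1}+g_{j+1})+\Gamma_j$. Since $e_s=0$,
\begin{equation}\label{eq:decomp}
 e_T(A')=\sum_{j=0}^{J-1}\Gamma_j+\sum_{j=1}^Je_{t_j}g_j .
\end{equation}

\smallskip\noindent\emph{The first sum.}
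Express $\Gamma_j$ by \eqref{eq:cooling}. We have $\beta'_\tau\ge c/T$ and $\pi_\tau H\le\zeta/4$, so
$H-\pi_\tau H\ge\zeta/4$ on $\{H>\zeta/2\}$. As $f_j$ vanishes on $\mathcal G$, \eqref{eq:osc} gives
$\pi_\tau(\one_{\{H\le\zeta/2\}}Q_{\tau,t_j}f_j)\le T^{-M}$ for $\tau\in[t_{j+1},t_j]$. Together with
\eqref{eq:compare}, these facts yield
\[
 \Gamma_j\ge cT^{-1}\,\bar\nu_{t_j}f_j-T^{-M}.
\]
Let $\bar S$ be the solution with laws $\bar\nu_t$. Then
$\bar\nu_{t_j}f_j\ge\PP(\bar S_{t_i}\in A\text{ for }0\le i\le j)$. If $\bar S_{t_i}\notin A$ and
$\bar S_{t_{i-1}}\in A$, the path meets $\partial A$ in between. So either
$H(\bar S_{t_i})\ge\ell_+-3\zeta$, or the event in \eqref{eq:osc} occurs. Consequently,
\[
 \bar\nu_{t_j}f_j\ge\bar\nu_T(A)-j\,T^{-(\ell_+-3\zeta)/E+o(1)} .
\]
The right side is $\gtrsim T^{-\ell_-/E}$ for $j\le T^{(\ell_+-\ell_--4\zeta)/E}$. These indices are smaller
than $J$, because $\ell_+-\ell_-\le D_0<bE$. Therefore
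\begin{equation}\label{eq:gain}
 \sum_j\Gamma_j\gtrsim T^{-1+(\ell_+-2\ell_--4\zeta)/E}.
\end{equation}

\smallskip\noindent\emph{The second sum.}
We claim that, for $0\le g\le\one_{\mathcal G}$ and $t\in I$,
\begin{equation}\label{eq:loss}
 |e_tg|\lesssim T^{-1+(D_1+\zeta)/E}(\pi g+T^{-M}).
\end{equation}
For $t\le s+1$ this follows from \eqref{eq:compare}. Otherwise, let $Q=Q_{t-1,t}$. The stochastic flow over
unit time is a diffeomorphism with Jacobian determinant $e^{-\gamma d}$. Hence
\[
 \int Qg\,\dd y=e^{\gamma d}\int g\,\dd y\le Ce^{\zeta/\eps}\pi g .
\]
Averaging \eqref{eq:H3} over a ball gives $\|Qg\|_\infty\lesssim T^{\zeta/E}\pi g+T^{-M}$. Now write
$e_tg=e_{t-1}(Qg)+(\pi_{t-1}Qg-\pi_tg)$. Bound the first term by \eqref{eq:window} with $\sigma=1$, and the
second by \eqref{eq:compare}. This proves \eqref{eq:loss}.

By telescoping, $\sum_j\bar\nu_{t_j}g_j\le\bar\nu_T(A')$. Lemma~\ref{lem:cooling} then gives
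$\sum_j(\pi g_j+T^{-M})\lesssim\pi(A')$.

\smallskip\noindent\emph{Conclusion.}
Combining \eqref{eq:forget} with \eqref{eq:decomp}--\eqref{eq:loss}, we obtain
\[
 \PP(S_T\in A')-\pi(A')\ge T^{-1+(\ell_+-2\ell_--4\zeta)/E-o(1)}
 -T^{-1+(D_1+\zeta)/E+o(1)}\pi(A').
\]
For $A'=A$ the first term dominates, by the choice of $\zeta$. Dividing by
$(\pi(A)+T^{-N})^{1-\sigma}$ gives $\mathsf d_{\sigma,N}(T)\gtrsim T^{-1+(D_\sigma-4\zeta)/E}$. As $\zeta$
is arbitrarily small, \eqref{eq:main} is an equality.

Finally, take $\sigma=1$, $A'=\{U>\delta\}$ and $5\zeta<\delta$. Then $\ell_+-2\ell_-=D_1$ and
$\pi(A')=T^{-\delta/E+o(1)}$, so the first term dominates again. This is the lower bound in
\eqref{eq:twoterm}. The upper bound is \eqref{eq:main} with $\sigma=1$.
\end{proof}

\section{Discrete-Time Annealing}\label{sec:discrete}

\subsection{Discretization schemes and convergence result}

We use the three-stage scheme of \cite{Mou}, annealed as in \cite{WZ}. Let $\eta_k>0$ be the steps, with
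$\tau_0=0$ and $\tau_{k+1}=\tau_k+\eta_k$. In this section $S_k=(X_k,V_k,Z_k)$ denotes the $k$-th iterate.
Given $S_k=(x,v,z)$, put
\[
 g_u:=\nabla U(x+uv),\qquad\bar g:=\frac1{\eta_k}\int_0^{\eta_k}g_u\,\dd u,\qquad
 \mathcal N_u:=\sqrt{2\gamma\eps_{\tau_k}}\,(B_{\tau_k+u}-B_{\tau_k}).
\]
Starting each variable from the matching component of $(x,v,z)$, solve
\begin{equation}\label{eq:stages}
\begin{aligned}
 \dd\widehat Z_u&=(-\lambda v-\gamma\widehat Z_u)\dd u+\dd\mathcal N_u,&
 \dd\widehat V_u&=(-\bar g+\lambda\widehat Z_u)\dd u,\\
 \dd\widetilde X_u&=\widehat V_u\,\dd u,&
 \dd\widetilde V_u&=(-g_u+\lambda\widehat Z_u)\dd u,\\
 \dd\widetilde Z_u&=(-\lambda\widehat V_u-\gamma\widetilde Z_u)\dd u+\dd\mathcal N_u .
\end{aligned}
\end{equation}
The \emph{exact-force} scheme sets $S_{k+1}=(\widetilde X,\widetilde V,\widetilde Z)_{\eta_k}$. The
\emph{midpoint} scheme does the same after replacing both $g_u$ and $\bar g$ by $\nabla U(x+\eta_kv/2)$.
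It needs one gradient per step. Let
\[
 \bar\eta_k:=\max\{\eta_j:\tau_k/2\le\tau_j\le\tau_k\}.
\]

\begin{theorem}[Discrete annealing]\label{thm:discrete}
Let Assumptions~\ref{ass:potential}--\ref{ass:discrete} hold, and consider either scheme. Suppose that
\[
 \tau_k\to\infty,\qquad\bar\eta_k^2(\log\tau_k)^{3d+4}\to0 .
\]
Fix $N>0$ and $0<\alpha<1-D_0/E$, and put
\[
 \omega_k:=\tau_k^{-(1-D_0/E)+\alpha}+\bar\eta_k^2(\log\tau_k)^{3d+4}.
\]
For all large $k$ there is a random vector $S_k^\circ$ such that, for every Borel set $A$,
\begin{equation}\label{eq:discrete}
\begin{gathered}
 \PP\big(|S_k-S_k^\circ|>\eps_{\tau_k}\omega_k\big)\le\tau_k^{-N},\\
 \big|\PP(S_k^\circ\in A)-\pi_{\eps_{\tau_k}}(A)\big|\le\omega_k\,\pi_{\eps_{\tau_k}}(A)+\tau_k^{-N}.
\end{gathered}
\end{equation}
Consequently, $\PP(U(X_k)>\delta)=\tau_k^{-\delta/E+o(1)}$ for every $\delta>0$. If $\Vol$ is differentiable
at $\delta$, then
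\begin{equation}\label{eq:discreteratio}
 \PP(U(X_k)>\delta)=\mu_{\eps_{\tau_k}}(U>\delta)\,\big(1+O(\omega_k)\big).
\end{equation}
\end{theorem}

The proof is given in Section~\ref{sec:proofdiscrete}. The theorem covers the polynomial grids
$\eta_k\asymp\tau_k^{-a}$ for every $a>0$. It also permits much coarser grids.

\begin{corollary}[Iteration exponent]\label{cor:iter}
Under Assumptions~\ref{ass:potential}--\ref{ass:discrete}, take $\eta_k=c_\eta(\log(k+2))^{-q}$ with
$c_\eta>0$ and $q>(3d+4)/2$. For either scheme and every $\delta>0$,
\[
 \PP(U(X_k)>\delta)=k^{-\delta/E+o(1)}.
\]
In the setting of Remark~\ref{rem:prefactor}, \eqref{eq:prefactor} holds for $X_k$ with $t=\tau_k$.
\end{corollary}

\begin{proof}
Here $\tau_k\sim c_\eta k(\log k)^{-q}$ and $\bar\eta_k\sim\eta_k$, so Theorem~\ref{thm:discrete} applies.
\end{proof}

Every grid allowed by Theorem~\ref{thm:discrete} has $\tau_k=O(k)$. None of them can therefore give an
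iteration exponent larger than $\delta/E$.

\subsection{Local comparison and stability}

The schemes enter the proof only through the following pathwise version of the local estimate in
\cite{WZ}.

\begin{lemma}[Error over a block]\label{lem:local}
Let $i<l$ with $\tau_l-\tau_i\le2$, and suppose that $\eta_i,\dots,\eta_{l-1}\le\eta\le1$. Let $S^{\rm ex}$
be the value at $\tau_l$ of the solution of \eqref{eq:model} that starts from $S_i$ at $\tau_i$ and uses the
piecewise constant temperature of the scheme. Let $\xi$ be the largest increment of its noise on
$[\tau_i,\tau_l]$, and put $M:=1+|S_i|+\xi$. Then
\[
 |S_l-S^{\rm ex}|\le C\min\{\eta M,\ \eta^2M^2\}.
\]
\end{lemma}

\begin{proof}
Consider step $k$, and put $M_k:=1+|S_k|+\xi$. For the exact-force scheme, \eqref{eq:stages} gives
$|\widehat Z_u|\le CM_k$ and $|\widehat V_u-v|\le C\eta_kM_k$. Moreover,
\begin{gather*}
 \widetilde X_u-x-uv=\int_0^u(\widehat V_t-v)\dd t,\qquad
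 \widehat Z_u-\widetilde Z_u=\lambda\int_0^ue^{-\gamma(u-t)}(\widehat V_t-v)\dd t,\\
 \widehat V_u-\widetilde V_u=\int_0^u(g_t-\bar g)\dd t .
\end{gather*}
All three quantities are $O(\eta_k^2M_k)$. Hence the drift of $(\widetilde X,\widetilde V,\widetilde Z)$ differs
from $\mathfrak b(\widetilde X,\widetilde V,\widetilde Z)$ by $O(\eta_k^2M_k)$, and the one-step error is
$O(\eta_k^3M_k)$.

The endpoint depends on the force only through $\eta_k\bar g$, in an affine way and with bounded coefficients.
The midpoint rule changes $\eta_k\bar g$ by at most $C\min\{\eta_k^2|v|,\eta_k^3|v|^2\}$. So for both schemes the
one-step error is at most $C\min\{\eta_k^2M_k,\eta_k^3M_k^2\}$.

Let $\epsilon_k$ be the error accumulated between $\tau_i$ and $\tau_k$. Then $M_k\le CM+\epsilon_k$, and
\[
 \epsilon_{k+1}\le e^{C\eta_k}\epsilon_k+C\min\{\eta_k^2M_k,\eta_k^3M_k^2\}.
\]
The first entry of the minimum and Gr\"onwall's inequality give $\epsilon_k\le C\eta M$. Hence $M_k\le CM$, and
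the second entry gives $\epsilon_k\le C\eta^2M^2$.
\end{proof}

We now study how the frozen semigroup propagates such errors. The first step is an $L^1$ counterpart of the
usual analyticity estimate for sectorial semigroups. No barrier appears in it.

\begin{lemma}[Regularity in time]\label{lem:time}
Fix $N$. Let $0\le f\le1$ and $m:=\pi f+T^{-N}$. For all $t\ge0$,
\[
 \pi|P_{t+1}f-P_tf|\le\frac{C\eps^{-3/2}m}{1+t}.
\]
\end{lemma}

\begin{proof}
By approximation in $L^1(\pi)$, we may assume that $f$ is Lipschitz. Put
\[
 w_t:=T^{-N}+\int_t^{t+1}P_uf\,\dd u,\qquad\dot w_t=P_{t+1}f-P_tf,\qquad\psi_t:=\dot w_t/w_t .
\]
These functions are bounded and Lipschitz, with $T^{-N}\le w_t\le2$ and $\pi w_t=m$. Define
\[
 \mathcal E_j:=\pi\big(w_j\log(w_j/m)\big)\in[0,Cm/\eps],\qquad
 \mathcal J_j:=\pi(w_j\psi_j^2)=\pi(\psi_j\dot w_j).
\]
For $\psi\in C_c^\infty$, \eqref{eq:adjoint} gives
\[
 \pi(\psi\dot w_j)=\pi(w_j\mathcal L_\eps^\dagger\psi)=-\eps\,\pi(\nabla w_j\cdot\mathsf A\nabla\psi).
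\]
By cutoff and mollification, the outer equality extends to bounded Lipschitz $\psi$. Thus
\begin{equation}\label{eq:sector}
 \mathcal J_j\le C\eps\,\pi\big(|\nabla w_j|^2/w_j\big)^{1/2}\,\pi\big(w_j|\nabla\psi_j|^2\big)^{1/2}.
\end{equation}

Fix $j\ge1$ and $y$, and take $R$ from \eqref{eq:R} with $Q=P_1$. Write $\mathsf w:=w_{j-1}(S^y)$ and
$\boldsymbol\psi:=\psi_{j-1}(S^y)$. Then $\E\mathsf w=w_j(y)$ and
$\E[\mathsf w\boldsymbol\psi]=w_j(y)\psi_j(y)$, so
\begin{align*}
 w_j(y')-w_j(y)&=\E\big[(R-1)(\mathsf w-w_j(y))\big],\\
 w_j(y')\big(\psi_j(y')-\psi_j(y)\big)&=\E\big[(R-1)\,\mathsf w\,(\boldsymbol\psi-\psi_j(y))\big].
\end{align*}
H\"older's inequality and the bounds $T^{-N}\le\mathsf w\le2$ give
\[
 \E\big[(R-1)^2(\mathsf w+w_j(y))\big]\le C\|R-1\|_{L^{2/\eps}}^2\,w_j(y)^{1-\eps}
 \le C\eps^{-2}|y'-y|^2\,w_j(y).
\]
Apply the Cauchy--Schwarz inequality to the two identities, and let $y'\to y$. In the first one, use
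$(a-a')^2/(a+a')\le2(a\log(a/a')-a+a')$. We obtain, almost everywhere,
\begin{align*}
 |\nabla w_j|^2/w_j&\le C\eps^{-2}\big(P_1(w_{j-1}\log w_{j-1})-w_j\log w_j\big),\\
 w_j|\nabla\psi_j|^2&\le C\eps^{-2}\big(P_1(w_{j-1}\psi_{j-1}^2)-w_j\psi_j^2\big).
\end{align*}
Integrating against $\pi$ shows that $\mathcal E_j$ and $\mathcal J_j$ are non-increasing. With
\eqref{eq:sector}, it also gives
\[
 \mathcal J_j\le C\eps^{-1}(\mathcal E_{j-1}-\mathcal E_j)^{1/2}(\mathcal J_{j-1}-\mathcal J_j)^{1/2}.
\]
Summing over $k<j\le2k$ yields $k\mathcal J_{2k}\le C\eps^{-3/2}(m\mathcal J_k)^{1/2}$. For
$a_k:=k^2\mathcal J_k/m$, this reads
\[
 a_{2k}\le\Lambda a_k^{1/2},\qquad\Lambda=C\eps^{-3/2}\ge1 .
\]
Since $a_1\le2T^N$, we get $a_k\le\Lambda^2(2T^N)^{1/k}$ whenever $k$ is a power of two. If also
$k\ge\log T$, then
\[
 \pi|\dot w_k|\le(m\mathcal J_k)^{1/2}\le C\Lambda m/k .
\]
The function $t\mapsto\pi|\dot w_t|$ is non-increasing, so the lemma follows for $t\ge2\log T$. For smaller
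$t$, use $\pi|\dot w_t|\le2m$.
\end{proof}

A truncation argument turns regularity in time into regularity in space.

\begin{lemma}[Barrier-free gradient bound]\label{lem:flux}
Fix $N$. There are $c,C>0$ such that, for $0\le f\le1$, $1\le t\le T$, and all $y,y'\in\R^n$ with
$|y'-y|\le c\eps$,
\[
 p(y)\,|P_tf(y')-P_tf(y)|\le C\eps^{-n-5/2}\,\frac{\pi f+T^{-N}}t\,|y'-y| .
\]
\end{lemma}

\begin{proof}
Let $m=\pi f+T^{-N}$, $G=P_{t-1}f$, $a=P_1G(y)$ and $\Theta=P_1|G-a|(y)$. Use Lemma~\ref{lem:smooth} with the
exponent $N+1$. The function $P_1|G-a|-|P_1G-a|$ is nonnegative. By \eqref{eq:H2}, it is at least
$(\Theta-T^{-N-1})/2$ on $B(y,\rho)$. By invariance and Lemma~\ref{lem:time}, its integral against $\pi$ is
\[
 \pi|G-a|-\pi|P_1G-a|\le\pi|G-P_1G|\le C\eps^{-3/2}m/t .
\]
By \eqref{eq:gibbs}, $\pi(B(y,\rho))\ge c\eps^np(y)$ and $T^{-N-1}p(y)\le C\eps^{-n/2}m/t$. Hence
\[
 p(y)(\Theta+T^{-N-1})\le C\eps^{-n-3/2}m/t,
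\]
and \eqref{eq:H1} completes the proof.
\end{proof}

The next proposition allows arbitrary adapted displacements of the frozen process, once per unit of time. If
their size is a large power of $\eps$, they have a small relative effect on its law, even over a metastable time
scale.

\begin{proposition}[Multiplicative stability]\label{prop:stability}
Fix $r,N>0$, and let $\kappa=\kappa(T)$ satisfy $\kappa\eps^{-n-7/2}\to0$. Let $t_0<\dots<t_J=T$ have gaps in
$[1,2]$, with $t_0\in[s,s+2]$. Let $Y_j$ be determined by $S_0$ and the Brownian path up to time $t_j$. Let
$Y^\circ_{j+1}$ be the value at $t_{j+1}$ of the solution at constant temperature $\eps$ started from $Y_j$ at
$t_j$. Suppose that
\[
 |Y_0|\le r,\qquad|Y_j-Y_j^\circ|\le\kappa\,\one_{B_r}(Y_j^\circ)\quad(1\le j\le J).
\]
Then, for all $0\le f\le1$,
\[
 |\E f(Y_J^\circ)-\pi f|\le C\kappa\eps^{-n-7/2}\,\pi f+T^{-N}.
\]
\end{proposition}

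\begin{proof}
Let $g:=\one_{B_r}/p$, and enlarge $N$ so that $g\le T^N$. Put $K_j:=\E g(Y_j^\circ)$ and
$L:=\lceil T^{b_0}\rceil$. For $L\le l\le J$ and $i=l-L$, the Markov property gives the telescoping identity
\[
 \E f(Y_l^\circ)-\E P_{t_l-t_i}f(Y_i)
 =\sum_{i<j<l}\E\big[P_{t_l-t_j}f(Y_j)-P_{t_l-t_j}f(Y_j^\circ)\big].
\]
Lemma~\ref{lem:confine} applies to $(Y_j)$, because $\kappa\le c_*$. Together with the frozen case of
\eqref{eq:mix}, it gives $|\E P_{t_l-t_i}f(Y_i)-\pi f|\le T^{-N}/2$. By Lemma~\ref{lem:flux}, the $j$-th summand
is at most
\[
 C\kappa\eps^{-n-5/2}(\pi f+T^{-N})\,K_j/(l-j)
\]
in absolute value. The harmonic sum is at most $C/\eps$, and so
\begin{equation}\label{eq:boot}
 |\E f(Y_l^\circ)-\pi f|\le\tfrac12T^{-N}
 +C\kappa\eps^{-n-7/2}(\pi f+T^{-N})\max_{l-L<j<l}K_j .
\end{equation}

Now take $f=T^{-N}g$. Since $\pi g=|B_r|$ and $\kappa\eps^{-n-7/2}\to0$, we get
\[
 K_l\le|B_r|+1+\tfrac12\max_{l-L<j<l}K_j .
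\]
All the $K_j$ are at most $T^N$. By induction on $q$, $K_l\le2(|B_r|+1)+2^{-q}T^N$ for $l>qL$. As
$J/L\ge cT^{b-b_0}$, it follows that $K_j\le C$ for $j>J-L$. The proposition follows from \eqref{eq:boot} with
$l=J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}\label{sec:proofdiscrete}

\begin{proof}
Let $T=\tau_k$, and choose $D_0/E<b_0<b<D_0/E+\alpha$. The steps tend to zero. Fix a time $t_*$ after which
they are at most a small constant. Going backwards from $T$, select grid times with gaps in $[1,2]$ until a time
in $[t_*,t_*+2]$ is reached. That interval contains finitely many grid points, and each iterate has a finite first
moment. So the iterate at the earliest selected time has a first moment bounded independently of $k$. If the small
constant is chosen suitably, the first bound in Lemma~\ref{lem:local} shows that the selected iterates satisfy the
hypotheses of Lemma~\ref{lem:confine}.

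Call the selected times in $I$ $t_0<\dots<t_J=T$, and let $S^{(j)}$ be the iterate at time $t_j$. There is an event
$\Omega$ of probability at least $1-T^{-N}$ on which the following hold for all $j$, with a suitable fixed $r$:
\begin{enumerate}[label=(\alph*)]
\item $|S^{(j)}|\le r-1$;
\item the noise increments on $[t_j,t_{j+1}]$ are at most $C$;
\item these increments differ by at most $T^{b-1}$ from those at the constant temperature $\eps$.
\end{enumerate}
Property (a) is Lemma~\ref{lem:confine}, and (b) is a Gaussian tail bound. For (c), the bound $\beta_t'=O(1/t)$
gives $|\sqrt{\eps_t}-\sqrt\eps|\le C\eps^{3/2}T^{b-1}$ on $I$. So (c) fails on a given block with probability at
most $Ce^{-c/\eps^3}$.

On $\Omega$, the second bound in Lemma~\ref{lem:local} and Gr\"onwall's inequality show that $S^{(j+1)}$ is within
\[
 \kappa:=C(\bar\eta_k^2+T^{b-1})
\]
of the frozen solution started from $S^{(j)}$. Since $n=3d$ and $1/\eps\asymp\log T$, we have
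$\kappa\eps^{-n-7/2}=o(\omega_k)$.

Set $Y_0:=S^{(0)}\one_{B_r}(S^{(0)})$. Given $Y_{j-1}$, define $Y_j^\circ$ as in
Proposition~\ref{prop:stability}, and put
\[
 Y_j:=\begin{cases}S^{(j)}&\text{if }Y_j^\circ\in B_r\text{ and }|S^{(j)}-Y_j^\circ|\le\kappa,\\
 Y_j^\circ&\text{otherwise.}\end{cases}
\]
This sequence satisfies the hypotheses of that proposition. On $\Omega$, induction gives $Y_j=S^{(j)}$ for all $j$.
Hence $S_k^\circ:=Y_J^\circ$ satisfies \eqref{eq:discrete}.

It remains to treat the failure event. Take $N>\delta/E+1$, and let $X_k^\circ$ be the position component of
$S_k^\circ$. Suppose that $|S_k-S_k^\circ|\le\eps\omega_k$ and that exactly one of $U(X_k)$ and $U(X_k^\circ)$
exceeds $\delta$. Then both points lie near the compact set $\{U\le\delta\}$, so
$|U(X_k^\circ)-\delta|<C\eps\omega_k$. By \eqref{eq:discrete},
\begin{align*}
 (1-\omega_k)\,\mu_\eps(U>\delta+C\eps\omega_k)-2T^{-N}
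 &\le\PP(U(X_k)>\delta)\\
 &\le(1+\omega_k)\,\mu_\eps(U>\delta-C\eps\omega_k)+2T^{-N}.
\end{align*}
Lemma~\ref{lem:landscape}(d) now gives the exponent $\delta/E$. If $\Vol$ is differentiable at $\delta$, then
\eqref{eq:laplace} gives
\[
 \mu_\eps(|U-\delta|\le C\eps\omega_k)\le CZ_\eps^{-1}e^{-\delta/\eps}\eps\omega_k
 \le C\omega_k\,\mu_\eps(U>\delta).
\]
Since $\omega_k\ge1/T$, the term $T^{-N}$ is also $O(\omega_k\mu_\eps(U>\delta))$. This proves
\eqref{eq:discreteratio}.
\end{proof}

\section{Illustration on a Double Well}\label{sec:example}

We evaluate the exponents for the one-dimensional example of \cite{WZ},
\[
 U(x)=\frac{x^2}{20}-0.65e^{-(x+2)^2}-0.45e^{-(x-2)^2}+\text{constant},
\]
with $\eps_t=E/\log(t+e)$, $E=0.28$ and $\delta=0.08$. According to \cite{WZ}, the non-global minimum lies
$0.1940$ above the global one, and the saddle lies $0.4449$ above it. Hence $D_0\approx0.2508$ and
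$D_1\approx0.0568$. Both parts of Theorem~\ref{thm:main} apply, and Table~\ref{tab:example} lists the resulting
exponents. They are asymptotic values computed from the theorems, not simulation results.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lcc@{}}
\toprule
Decay exponent of & Guaranteed by \cite{WZ} & Exact value\\
\midrule
Failure probability, in physical time & $0.052$ & $0.286$\\
Failure probability, in iterations & $0.035$ & $0.286$\\
Total variation distance to $\pi_{\eps_t}$ & $0.052$ & $0.797$\\
Failure probability minus the Gibbs tail & $0.052$ & $0.797$\\
Largest relative error $\mathsf d_{0,N}$, $N\ge1$ & none & $0.104$\\
\bottomrule
\end{tabular}
\caption{Exponents for the tilted double well. The second row compares the rate-preserving grid of \cite{WZ} with
the grid of Corollary~\ref{cor:iter}.}
\label{tab:example}
\end{table}

\section{Conclusion}\label{sec:conclusion}

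Above the critical depth, third-order Langevin annealing follows the Gibbs law in relative terms, even on events of
polynomially small probability. This gives the failure probability together with its prefactor. The lag behind
equilibrium is governed by the constants $D_\sigma$, and the resulting exponents are exact when the minimizer is
unique and $D_\sigma>0$. The three-stage schemes have the same leading asymptotics with polylogarithmically
decreasing steps, because the frozen dynamics amplifies local errors only by a power of the inverse temperature.

The results are asymptotic, and their constants depend on the dimension and the landscape. We do not claim that the
power $3d+4$ is optimal. We also leave open the subpolynomial factor in the second term of \eqref{eq:twoterm}, which
is the first place where $\lambda$ and $\gamma$ can appear.

\end{document}
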